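# Exact Change-Point Recovery for the Low-Rank Degree-Two CUSUM via a Covering Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Chen (2026) proved that a seeded scan of rank-truncated matrix CUSUMs recovers every change in the degree-two projection of a high-dimensional density. Their proof combines a perturbation inequality for low-rank approximation with an induction over the steps of the algorithm. We give a proof that needs neither. The score is the Euclidean length of a vector of singular values, so Weyl's inequality controls it directly. The output of the algorithm is then determined by one covering property: every interval above the threshold meets a returned interval of equal or smaller length. The argument yields the original theorem with its stated constants. At no extra cost, it widens the range of thresholds, allows a separate scale for each change, and applies to jumps of any rank.

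## 1 Introduction

A multiple-change procedure must report each change once and report nothing else. Zhang and Chen (2026, Theorem 5.2) prove this for their procedure Seeded-LR-D2, which encodes each observation as a matrix, truncates CUSUMs of these matrices to rank $r$, and repeatedly deletes a shortest interval with a large score. Their analysis meets two obstacles. Truncation is nonlinear, so they bound the distance from a truncated noisy matrix to its low-rank mean. Deletion alters the search region, so they show by induction that every undetected change stays far from all boundaries created so far.

Both obstacles can be avoided. The algorithm uses only the norm of a truncated matrix, and this norm is a Lipschitz function of the untruncated matrix. Moreover, there is no need to protect a good interval around a change from deletion. Whichever selected interval eliminates it is short, overlaps it, and contains some change. That change can only be the one we started with.

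**Contributions.**

1. We replace the low-rank perturbation inequality, and the separate bound for intervals without a change, by one consequence of Weyl's inequality (Proposition 3.1).
2. We replace the induction and its boundary invariant by a covering property that holds for any data (Lemma 4.1).
3. We deduce a recovery theorem (Theorem 5.2) that contains the theorem of Zhang and Chen (Corollary 5.3). It also gives a localization bound that does not grow with the spacing between changes (Corollary 5.4).

The whole recovery proof is in Appendices A and B. It is deterministic on a noise event, whose probability is bounded in Appendix C. No result of Zhang and Chen is assumed.

**Related work.** The model, the algorithm and the noise bound are those of Zhang and Chen (2026), and we know of no other proof of their theorem. Shortest-first selection comes from Baranowski et al. (2019) and seeded intervals from Kovács et al. (2023). Enikeeva and Klopp (2021) control an operator-norm matrix CUSUM by the matrix Bernstein inequality.

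Closest in outlook are Pilliat et al. (2023), who reduce recovery to two conditions: no false rejection, and one short rejected interval around each change. We use the same two conditions. Their algorithm merges overlapping intervals of equal length, so their theorem concerns a different procedure. Disjoint intervals that each contain a change are central to Fryzlewicz (2024), and Verzelen et al. (2023) prune intervals that meet narrower ones. Luo et al. (2026) write the selection rule in the discarding form used below and prove exact recovery for a tensor operator-norm score.

Our two tools are classical. Proposition 3.1 is a standard property of the Ky Fan $(2,r)$ norm. Lemma 4.1 is the greedy step of the finite Vitali covering lemma with the order of sizes reversed, and is also familiar from interval scheduling. We claim no priority for either tool, or for the use of such arguments with other scores. Our contribution is the resulting proof of this theorem.

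## 2 Degree-two features and the change model

### 2.1 The feature matrix

Let $\mu$ be the uniform law on $[-1,1]^d$ and put $p_2(x)=(3x^2-1)/2$. The symmetric matrix $H_2(x)$, indexed by $0,\dots,d$, has entries

$$
H_{00}=1,\qquad H_{0j}=\frac{3x_j}{\sqrt6},\qquad H_{jj}=\sqrt5\,p_2(x_j),\qquad H_{ij}=\frac{3x_ix_j}{\sqrt2}
$$

for distinct $i,j\ge1$.

### 2.2 Segments and jumps

The observations $X_1,\dots,X_n\in[-1,1]^d$ are independent. Given integers $0=\eta_0<\eta_1<\dots<\eta_{K+1}=n$, each $X_i$ with $\eta_k<i\le\eta_{k+1}$ has density $f_k\le L$ with respect to $\mu$. Put $M_k=\mathbb E_{f_k}H_2(X)$ and, for $1\le k\le K$,

$$
D_k=M_k-M_{k-1},\qquad \kappa_k=\|D_k\|_{\mathrm F},\qquad \Delta_k=\min\{\eta_k-\eta_{k-1},\ \eta_{k+1}-\eta_k\}.
$$

Set $\kappa=\min_k\kappa_k$ and $\Delta=\min_k\Delta_k$.

An interval $I=(s,e]$ is a set of consecutive integers, of length $|I|=e-s$. We say that it *contains the change* $\eta_k$ if $s<\eta_k<e$.

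## 3 The rank-truncated score

For $s<t<e$, the matrix CUSUM is

$$
\widehat C^{s,e}(t)=\sqrt{\frac{(t-s)(e-t)}{e-s}}\left\{\frac1{e-t}\sum_{i=t+1}^eH_2(X_i)-\frac1{t-s}\sum_{i=s+1}^tH_2(X_i)\right\}.
$$

We need its mean $C^{s,e}(t)$ in only two cases. In both, each average runs over a single segment, so

$$
\begin{aligned}
C^{s,e}(t)&=0 &&\text{if $(s,e]$ contains no change},\\
C^{s,e}(\eta_k)&=\sqrt{\frac{(\eta_k-s)(e-\eta_k)}{e-s}}\;D_k &&\text{if its only change is $\eta_k$}.
\end{aligned}
\tag{1}
$$

For symmetric $A$, let $A_{(r)}$ keep the $r$ eigencomponents whose eigenvalues are largest in absolute value. The score is

$$
\widehat W_r^{s,e}(t)=\bigl\|\widehat C^{s,e}(t)_{(r)}\bigr\|_{\mathrm F}.
$$

**Proposition 3.1 (Lipschitz score).** *For all symmetric matrices $A,B$ of the same size,*

$$
\bigl|\,\|A_{(r)}\|_{\mathrm F}-\|B_{(r)}\|_{\mathrm F}\bigr|\le\sqrt r\,\|A-B\|_{\mathrm{op}}.
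$$

Neither matrix needs to have low rank. The proof is in Appendix A.

## 4 Seeded selection as a covering

Fix an even integer $m\ge2$, so that the grid below is integral. (Zhang and Chen take a multiple of four.) The *seeded lengths* are $m,2m,4m,\dots$. The collection $\mathcal I_m$ consists of the intervals $I=(s,s+h]\subseteq(0,n]$ for which $h$ is a seeded length and $s$ is a multiple of $h/2$.

The *candidates* of $I$ are the integers within $h/4$ of its midpoint $s+h/2$. Let $\widehat S_I$ be the largest score among them, attained at $\widehat b_I$. Given a threshold $\tau$, call $I$ *active* if $\widehat S_I>\tau$.

> **Algorithm 1 (Seeded-LR-D2).** List all active intervals. While the list is nonempty:
>
> 1. Choose a shortest interval $I$ on the list, breaking ties arbitrarily, and add $(I,\widehat b_I)$ to the output.
> 2. Discard from the list every interval that meets $I$, including $I$ itself.

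Zhang and Chen instead maintain a list of components and require the next interval to lie in one of them. Their components are the maximal intervals left when the earlier choices are removed from $(0,n]$. An interval lies in one of these exactly when it misses all earlier choices, so the two descriptions define the same algorithm.

**Lemma 4.1 (Covering).** *The returned intervals are active and pairwise disjoint. Every active interval $J$ meets a returned interval $I$ with $|I|\le|J|$.*

The lemma makes no reference to change points. Its proof is also in Appendix A.

## 5 Theory

Let $\mathcal G$ be the set of triples $(s,t,e)$ with $(s,e]\in\mathcal I_m$ and $t$ a candidate. For $0<\delta<1$, put

$$
\ell=\log\frac{2(d+1)|\mathcal G|}{\delta},\qquad
\lambda_m(\delta)=\sqrt{2L(1+d/2)\ell}+\frac{8d\ell}{\sqrt m},\qquad
\varepsilon=\sqrt r\,\lambda_m(\delta).
$$

**Theorem 5.1 (Uniform noise bound; Zhang and Chen).** *The event*

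$$
\Omega=\Bigl\{\max_{(s,t,e)\in\mathcal G}\|\widehat C^{s,e}(t)-C^{s,e}(t)\|_{\mathrm{op}}\le\lambda_m(\delta)\Bigr\}
$$

*has probability at least $1-\delta$.*

Appendix C proves this by the original route, which is matrix Bernstein and a union bound. The remaining results involve no probability.

**Theorem 5.2 (Exact recovery by covering).** *Suppose that $\tau\ge\varepsilon$ and that for each $k=1,\dots,K$ there is a seeded length $h_k\le\Delta_k/2$ with*

$$
\tau<\frac{\sqrt{3h_k}}4\,\bigl\|(D_k)_{(r)}\bigr\|_{\mathrm F}-\varepsilon. \tag{2}
$$

*On $\Omega$, Algorithm 1 returns exactly $K$ intervals. They can be labeled $I_1,\dots,I_K$ so that $I_k$ contains the change $\eta_k$, lies strictly between $\eta_{k-1}$ and $\eta_{k+1}$, and has length at most $h_k$.*

The proof, in Appendix B, applies Lemma 4.1 to the seeded interval of length $h_k$ centered nearest to $\eta_k$. Using one common length gives Theorem 5.2 of Zhang and Chen.

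**Corollary 5.3 (The Zhang–Chen recovery theorem).** *Let $m\le\Delta/8$, let every $D_k$ have rank at most $r$, and let*

$$
\sqrt r\,\lambda_m(\delta)<\tau<\frac{\sqrt\Delta}{8\sqrt2}\,\kappa-(2+\sqrt2)\sqrt r\,\lambda_m(\delta). \tag{3}
$$

*On $\Omega$, and hence with probability at least $1-\delta$, Algorithm 1 returns exactly $K$ intervals, one for each change. The interval for $\eta_k$ contains $\eta_k$ and no other change point. Its length is at most $\Delta/4$, and its maximizer $\widehat b_k$ satisfies $|\widehat b_k-\eta_k|\le\Delta/4$.*

The range (3) is nonempty only if $\Delta\kappa^2>128(3+\sqrt2)^2\varepsilon^2\approx2494\,\varepsilon^2$. With the common length $h\in(\Delta/8,\Delta/4]$, Theorem 5.2 gives the same conclusion at $\tau=\varepsilon$ as soon as $\Delta\kappa^2\ge(512/3)\varepsilon^2\approx171\,\varepsilon^2$.

Taking each $h_k$ as small as possible sharpens the localization.

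**Corollary 5.4 (Localization at the scale of each jump).** *Under the hypotheses of Corollary 5.3, on $\Omega$,*

$$
|\widehat b_k-\eta_k|\le|I_k|\le\max\left\{m,\ \frac{32(\tau+\varepsilon)^2}{3\kappa_k^2}\right\},\qquad k=1,\dots,K.
$$

For $\tau$ of order $\varepsilon$, the second term has order $r\lambda_m(\delta)^2/\kappa_k^2$.

**Temporal dependence.** Appendices A and B use neither independence nor the formula for $\lambda_m(\delta)$. The conclusions on $\Omega$ therefore hold with any other uniform noise level, including the one Zhang and Chen obtain under $\beta$-mixing.

## 6 Discussion and limitations

The table compares the two proofs.

| Task | Zhang and Chen | This paper |
|---|---|---|
| Score at a change | Optimality of truncation, nuclear-norm duality on a rank-$2r$ difference, and a quadratic inequality | Weyl's inequality |
| Score without a change | A separate bound | The same inequality |
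| Interval around a change | Placed inside the current component at every stage | Chosen once, by rounding |
| Number of outputs | Induction with a $3\Delta/4$ boundary invariant | Covering and disjointness |
| Probability of $\Omega$ | Matrix Bernstein | Matrix Bernstein |

The simplification concerns exact recovery. The cross-fitted refinement and the minimax lower bound of Zhang and Chen are separate results, which we neither use nor reprove. The bound in Corollary 5.4 depends on the dimension, so it does not replace their refinement step. We do not claim that our constants are optimal.

## A The Lipschitz and covering properties

*Proof of Proposition 3.1.* The $j$th largest singular value is given by the max–min formula (Horn and Johnson, 2013, Section 7.3)

$$
\sigma_j(A)=\max_{\dim U=j}\ \min_{u\in U,\ \|u\|=1}\|Au\|.
$$

This gives Weyl's inequality $|\sigma_j(A)-\sigma_j(B)|\le\|A-B\|_{\mathrm{op}}$. Since $\|A_{(r)}\|_{\mathrm F}$ is the Euclidean length of $(\sigma_1(A),\dots,\sigma_r(A))$, the claim follows from the triangle inequality in $\mathbb R^r$. ∎

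*Proof of Lemma 4.1.* Each chosen interval comes from the list, so it is active and misses all earlier choices. Each active $J$ is discarded in some round. The interval chosen in that round meets $J$, and it was shortest on a list that included $J$. ∎

## B Exact recovery

*Proof of Theorem 5.2.* On $\Omega$, Proposition 3.1 gives

$$
\Bigl|\widehat W_r^{s,e}(t)-\bigl\|C^{s,e}(t)_{(r)}\bigr\|_{\mathrm F}\Bigr|\le\varepsilon\qquad\text{for all }(s,t,e)\in\mathcal G. \tag{4}
$$

By (1), an interval without a change has score at most $\varepsilon\le\tau$. Thus every active interval contains a change.

Fix $k$ and write $h=h_k$. Let $J=(s,e]$ be the interval of length $h$ whose midpoint is a multiple of $h/2$ nearest to $\eta_k$. Then $\eta_k$ is within $h/4$ of the midpoint, so $(\eta_k-s)(e-\eta_k)\ge3h^2/16$. Since $h<\Delta_k$, the interval $J$ lies strictly between $\eta_{k-1}$ and $\eta_{k+1}$. It therefore belongs to $\mathcal I_m$, has $\eta_k$ as a candidate, and contains no other change. By (1), (4) and (2),

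$$
\widehat S_J\ge\widehat W_r^{s,e}(\eta_k)\ge\frac{\sqrt{3h}}4\bigl\|(D_k)_{(r)}\bigr\|_{\mathrm F}-\varepsilon>\tau.
$$

By Lemma 4.1, $J$ meets a returned interval $I_k$ with $|I_k|\le h$. The union $I_k\cup J$ is an interval that contains $\eta_k$ and has length less than $2h\le\Delta_k$. So it too lies strictly between $\eta_{k-1}$ and $\eta_{k+1}$. Being active, $I_k$ contains a change, and this can only be $\eta_k$. In particular, $I_1,\dots,I_K$ are distinct.

Finally, any returned interval contains some change $\eta_k$. It then meets $I_k$, and by disjointness it equals $I_k$. ∎

*Proof of Corollary 5.3.* Since $m\le\Delta/8$, some seeded length $h$ lies in $(\Delta/8,\Delta/4]$. Take $h_k=h$ for all $k$. The rank condition gives $\|(D_k)_{(r)}\|_{\mathrm F}=\kappa_k\ge\kappa$, and $\sqrt{3h}/4>\sqrt\Delta/(8\sqrt2)$. Hence (3) implies the hypotheses of Theorem 5.2. Both $\widehat b_k$ and $\eta_k$ lie in $I_k$, which has length at most $\Delta/4$. ∎

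*Proof of Corollary 5.4.* Let $h_k$ be the smallest seeded length satisfying (2). The preceding proof shows that $h_k\le\Delta/4$, so Theorem 5.2 applies. Either $h_k=m$, or (2) fails at $h_k/2$. In the second case $h_k\le32(\tau+\varepsilon)^2/(3\kappa_k^2)$. ∎

## C Probability of the noise event

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4, applied to both signs). Let $Z_i$ be finitely many independent, centered, symmetric $p\times p$ matrices with $\|Z_i\|_{\mathrm{op}}\le R$ almost surely and $\|\sum_i\mathbb EZ_i^2\|_{\mathrm{op}}\le v$. Then, for $x>0$,

$$
\mathbb P\Bigl\{\Bigl\|\sum_iZ_i\Bigr\|_{\mathrm{op}}\ge x\Bigr\}\le2p\exp\left(-\frac{x^2}{2v+2Rx/3}\right). \tag{5}
$$

*Proof of Theorem 5.1.* The functions $H_{ii}$ and $\sqrt2H_{ij}$, $i<j$, are the Legendre products $1$, $\sqrt5p_2(x_j)$, $\sqrt3x_j$ and $3x_ix_j$. These are orthonormal in $L^2(\mu)$. Hence $\sum_{q=0}^d\mathbb E_\mu[H_{iq}H_{qj}]$ is $0$ for $i\ne j$ and $1+d/2$ for $i=j$. Since $H_2^2\succeq0$ and each density is at most $L$,

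$$
\mathbb E\bigl[H_2(X_i)^2\bigr]\preceq L(1+d/2)\,\mathrm{Id}.
$$

Row and column $0$ contribute at most $1+3d$ to $\|H_2(x)\|_{\mathrm F}^2$, and each of the other $d^2$ entries contributes at most $5$. As $1+3d+5d^2\le9d^2$, we get $\|H_2(x)\|_{\mathrm{op}}\le3d$.

Fix $(s,t,e)\in\mathcal G$ and put $h=e-s$. Then $\widehat C^{s,e}(t)-C^{s,e}(t)=\sum_{i=s+1}^eZ_i$, where $Z_i=w_i\{H_2(X_i)-\mathbb EH_2(X_i)\}$ and

$$
w_i=-\sqrt{\frac{e-t}{h(t-s)}}\quad(i\le t),\qquad w_i=\sqrt{\frac{t-s}{h(e-t)}}\quad(i>t).
$$

Here $\sum_iw_i^2=1$, and $|w_i|\le\sqrt{3/h}\le2/\sqrt m$ because $t$ is a candidate. Also $\mathbb EZ_i^2\preceq w_i^2\,\mathbb E[H_2(X_i)^2]$. So (5) applies with $p=d+1$, $v=L(1+d/2)$ and $R=12d/\sqrt m$.

Take $x=\lambda_m(\delta)=\sqrt{2v\ell}+2R\ell/3$. Then

$$
x^2=x\sqrt{2v\ell}+\tfrac23Rx\ell\ge\ell\bigl(2v+\tfrac23Rx\bigr),
$$

so the right side of (5) is at most $2(d+1)e^{-\ell}=\delta/|\mathcal G|$. Summing over $\mathcal G$ gives $\mathbb P(\Omega)\ge1-\delta$. ∎
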